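\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{algo}{Algorithm}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\T}{{\mathrm T}}
\newcommand{\F}{{\mathrm F}}
\newcommand{\op}{{\mathrm{op}}}
\newcommand{\deff}{d_{\mathrm{eff}}}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{Efficient Estimators Can Be Made Convex by Weighting the Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Convex relaxations of structured regression problems often converge more slowly than non-convex algorithms. In robust sparse reduced rank regression, the relaxation of Tan, Sun and Witten has effective dimension $rs_us_v$, whereas a parameter count suggests $r(s_u+s_v)$. We show that, among polynomial-time procedures, convexity costs only logarithmic factors once the residuals may be weighted unequally. Given any efficient estimator over a bounded star-shaped parameter set, we construct weights and a convex penalty, neither depending on the responses, whose program is solvable in polynomial time and has the same worst-case prediction error up to logarithms. This holds for every design under Gaussian noise. For bounded means and designs of full row rank, it holds under a bounded $(1+\delta)$th moment. In sparse reduced rank regression with independent heavy-tailed errors and a strong incoherent signal, a weighted Huber loss with a tractable convex penalty attains effective dimension $r(s_u+s_v)$ up to a logarithm. The weights are necessary: under the planted clique hypothesis, no tractable convex penalty with equal weights improves on order $s_us_v$ for such signals.
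\end{abstract}

\section{Introduction}

The usual way to exploit structure in a high-dimensional regression is to minimize a convex loss plus a convex penalty. This is close to optimal for sparse vectors and for low rank matrices, but much less satisfactory when both structures are present. \citet{tan} combined the Huber loss with the nuclear and $\ell_1$ norms to estimate a $p\times q$ matrix of rank $r$ whose singular vectors have $s_u$ and $s_v$ nonzero entries. For noise with a bounded $(1+\delta)$th moment, $0<\delta\le1$, they obtained a Frobenius error of order
\[
\sqrt{rs_us_v}\,\{\log(pq)/n\}^{\delta/(1+\delta)}.
\]
They suggested that the optimal rate has $r(s_u+s_v)$ in place of $rs_us_v$, and attributed the difference to the convex relaxation.

There is considerable evidence that such losses are hard to avoid. In recovery from random measurements, a combination of norms is not much better than its best component \citep{oymak,mu,kliesch}. Related limits are known for relaxation hierarchies \citep{wang} and for permutation-invariant convex penalties \citep{celentano}, and \citet{cj} treat the choice of a relaxation as an exchange of accuracy for time. The norms of \citet{richard} do exploit sparsity and rank jointly, but lead to NP-hard problems. For weak signals, the planted clique hypothesis obstructs all efficient methods \citep{mawu,brennan}. For strong signals, however, simple non-convex algorithms are nearly optimal under Gaussian noise \citep{yang,mamasun}. This leaves a basic question: once we have agreed to use a polynomial-time procedure, how much more do we lose by requiring it to be a convex $M$-estimator?

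In this paper, we show that the answer depends on how the residuals are weighted. With unequal weights, the additional loss in worst-case prediction error is only logarithmic (Theorems~\ref{thm:heavy} and~\ref{thm:gauss}). The given estimator is used as a black box, and may be discontinuous or combinatorial. For sparse reduced rank regression with a strong signal, weighting the responses suffices to reach the rate suggested by \citet{tan}, up to a logarithm, with their own robustification parameter (Theorem~\ref{thm:srrr}). With equal weights, every tractable convex penalty can lose a polynomial factor, even where an efficient non-convex estimator loses none (Theorem~\ref{thm:lower}). This happens under homoscedastic Gaussian noise, for which the likelihood prescribes equal weights. We are not aware of an earlier general equivalence between efficient estimation and efficient convex $M$-estimation.

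The construction splits the parameter into blocks and estimates each block with a penalty learned from the preceding ones. Geometrically decreasing weights then fuse these stages into one convex program. The idea that such weights turn triangular maps into gradients of convex functions comes from optimal transport \citep{carlier}. We combine it with the description of proximal maps by \citet{moreau} and the shifted grids of \citet{ostrand}. Predicting each block from its predecessors is the prequential idea of \citet{dawid}, and using a denoiser to invert random projections follows \citet{metzler}. Our subspace updates are in the spirit of \citet{mamasun}. The lower bound joins a large-signal bias argument, as in \citet{bellec}, to a planted clique reduction, as in \citet{berthet}.

\medskip\noindent\textbf{Notation:}
We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_\F$ and $\|\cdot\|_\op$ for the Frobenius and operator norms. For a matrix $A$, $A_j$ is column $j$, $A_J$ is the submatrix of columns in $J$, and $A_{i\cdot}$ is row $i$. Further, $\|A\|_{2,1}=\sum_i\|A_{i\cdot}\|$ and $\|A\|_\infty=\max_{i,j}|A_{ij}|$. We assume $pq\ge3$ and set $L=\log(pq)$. The constant $C$ may change from line to line. It is universal, except in connection with Theorem~\ref{thm:srrr}, where it may depend on the eigenvalue bounds in Condition~\ref{cond:design}.

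\section{Weighted Convex $M$-Estimation}

\subsection{Formulation}

We observe $Y=XA^*+E$, where the design $X\in\RR^{n\times p}$ is fixed and $A^*\in\RR^{p\times q}$ is unknown. Let $\ell_\tau$ be the Huber loss, so that $\ell_\tau(0)=0$ and its derivative $\psi$ clips its argument to $[-\tau,\tau]$. The value $\tau=\infty$ gives least squares. We study the program
\begin{equation}\label{eq:huber}
\underset{A}{\mathrm{minimize}}\quad \frac1n\sum_{i,j}w_{ij}\,\ell_\tau\{(Y-XA)_{ij}\}+R(A),
\end{equation}
where $w_{ij}>0$ and $R$ is convex. If $w_{ij}=w_j$, we speak of \emph{response weights}. Under Gaussian noise we also use generalized least squares,
\begin{equation}\label{eq:gls}
\underset{A}{\mathrm{minimize}}\quad \frac12\sum_{k=1}^Kw_k\|\Pi_k(Y-XA)\|_\F^2+R(A),
\end{equation}
where the $\Pi_k$ project onto orthogonal subspaces whose sum is $\{XA:A\in\RR^{p\times q}\}$. The weights, projections and penalty may depend on $X$, on the model, and on auxiliary randomness. \emph{They may not depend on $Y$.} Probabilities below include the auxiliary randomness.

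We call a program \emph{tractable} if its weights, the value and gradient of $R$ at any point, and its minimizer can all be computed to $N$ digits in polynomial time. Polynomial refers to $n,p,q,N$ and the logarithms of the scale parameters. We count arithmetic operations, and treat random sampling and singular value decompositions as exact.

\subsection{From Sequential Rules to Convex Penalties}

Write $z\in\RR^d$ in blocks as $(z_1,\dots,z_K)$, and let $z_{<k}=(z_1,\dots,z_{k-1})$.

\begin{definition}[\sf Sequential Rule]
A sequential rule of radius $B$ assigns to each $k$ and each history $h=z_{<k}$ a closed proper convex function $\rho_k(\cdot\mid h)$ on block $k$, equal to $+\infty$ outside the ball of radius $B$. Its $k$th output is
\[
T_k(u\mid h)=\argmin_a\big\{\tfrac12\|u-a\|^2+\rho_k(a\mid h)\big\}.
\]
\end{definition}

No continuity in $h$ is required. For instance, the rule outputs an arbitrary bounded prediction $a(h)$ if $\rho_k(\cdot\mid h)$ is finite only at $a(h)$.

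We evaluate the rule at rounded histories. Fix $\epsilon>0$ and an offset $o\in\RR^d$. For $l=0,\dots,d$, cut the $i$th axis at the points $o_i+\epsilon d^{-1/2}\{\mathbb Z+l/(d+1)\}$, and let $[h]_l$ replace each coordinate of $h$ by the midpoint of its interval. Then $\|[h]_l-h\|\le\epsilon$.

\begin{lemma}[\sf Convexification]\label{lem:convex}
Consider a sequential rule of radius $B$, and let $0<\epsilon\le B/8$. Set $\omega=\{\epsilon/(dB)\}^C$, $w_k=\omega^{k-1}$ and $\|a\|_w^2=\sum_kw_k\|a_k\|^2$. There is a function $R$ on $\RR^d$ with the following properties.
\begin{enumerate}
\item[(i)] It is $(\epsilon/B)$-strongly convex and $(B/\epsilon)$-smooth with respect to $\|\cdot\|_w$.
\item[(ii)] If $\|z\|\le B$, block $k$ of $P(z)=\argmin_a\{\frac12\|z-a\|_w^2+R(a)\}$ is within Euclidean distance $7\epsilon$ of the convex hull of $\{T_k(z_k\mid[z_{<k}]_l):0\le l\le d\}$.
\item[(iii)] Its value and gradient can be computed to $N$ digits with a number of operations, and of calls to the rule, that is polynomial in $d$, $N$ and $\log(B/\epsilon)$.
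\end{enumerate}
\end{lemma}

A call returns the minimizer and the minimum value in the definition of $T_k$. By (i) and (iii), the ellipsoid method solves the programs built from $R$ in polynomial time \citep{gls}. If $K$ is bounded and $B/\epsilon$ is polynomial, then the weights and the condition number are polynomial too, and gradient descent suffices.

\subsection{Algorithm}

We now give the sequential rule for sparse reduced rank regression. Let $M=(X^\T X+I)/n$ and $\|A\|_M^2=\mathrm{tr}(A^\T MA)$. The input is a matrix $Z$, to be thought of as $MA^*$ plus noise. For a subspace $\mathcal U\subseteq\RR^p$, define
\begin{align*}
\mathrm{Rows}(G,t)&=\argmin_H\big\{\tfrac12\|H\|_M^2-\langle G,H\rangle+ts_u^{-1/2}\|H\|_{2,1}\big\},\\
\mathrm{Col}(z,\mathcal U,\gamma)&=\argmin_{a\in\mathcal U}\big\{\tfrac12\|a\|_M^2-\langle z,a\rangle+\gamma\|a\|\big\}.
\end{align*}
The parameters $\lambda$ and $\mu$ are specified in Section~\ref{sec:srrr}. Here and below, $b\ge2$ is an integer that sets the growth of the blocks, and $C_0$ is a large universal constant.

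\begin{algo}[\sf A Sequential Rule for Sparse Reduced Rank Regression]\label{alg}\leavevmode
\begin{enumerate}
\item Let $m_1=\min(s_v,C_0\mu rL)$ if $\mu r\le s_u$, and $m_1=s_v$ otherwise. Let $m_0=0$ and $m_k=\min(s_v,m_1b^{k-1})$, and let $K$ be the first index with $m_K=s_v$. Draw independent uniform $\zeta_j\in(0,s_v)$, and put response $j$ in block $k$ if $m_{k-1}<\zeta_j\le m_k$.
\item For $j$ in block $1$, output the lasso estimate $\mathrm{Rows}(Z_j,2\lambda\sqrt{s_u})$.
\item For $k=1,\dots,K-1$, let $J$ be the union of the first $k$ blocks, $m=m_k$, and $t_*=4\lambda\sqrt{\mu r(s_u+m)}$.
\begin{enumerate}
\item Let $\tilde A$ consist of the lasso estimates for $j\in J$, and set $t=6\lambda\sqrt{s_um}$.
\item Let $\hat V$ contain the leading $r$ right singular vectors of $\tilde A$. Set all but the $s_u$ longest rows of $\mathrm{Rows}(Z_J\hat V,t)$ to zero, and let $\mathcal U$ be the column space of the result.
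\item Set $\tilde A_j=\mathrm{Col}(Z_j,\mathcal U,t/\sqrt m)$ for $j\in J$. If $t>t_*$, replace $t$ by $\max(t/2,t_*)$ and return to (b).
\item For $j$ in block $k+1$, output $\mathrm{Col}(Z_j,\mathcal U,t_*/\sqrt m)$.
\end{enumerate}
\end{enumerate}
\end{algo}

In the coordinates $a=M^{1/2}A$ and $z=M^{-1/2}Z$, this is a sequential rule once each output block is constrained to a large ball. Empty blocks are discarded. Lemma~\ref{lem:convex} turns the rule into response weights and a penalty for~\eqref{eq:huber}.

\section{Statistical Theory}

\subsection{Arbitrary Parameter Sets}

A set $\mathcal A\subseteq\RR^{p\times q}$ is \emph{star-shaped} if $t\mathcal A\subseteq\mathcal A$ for $0\le t\le1$. This covers constraints on rank, sparsity and norms, together with their unions and intersections. We begin with the noise class of \citet{tan}.

\begin{condition}[\sf Bounded Moments]\label{cond:noise}
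The rows of $E$ are independent with mean zero, and $\EE|E_{ij}|^{1+\delta}\le\sigma^{1+\delta}$ for all $i,j$, where $0<\delta\le1$.
\end{condition}

\begin{theorem}\label{thm:heavy}
Let $X$ have rank $n$, and let $\mathcal A$ be star-shaped with $\|XA\|_\infty\le\sigma$ on $\mathcal A$. Let $d_0\ge1$ and $\beta\in(0,1/2)$. Suppose that an estimator $\tilde A$ satisfies
\begin{equation}\label{eq:box}
\PP\big\{\|X(\tilde A-A^*)\|_\F^2>\sigma^2d_0\big\}\le\beta\qquad\text{for all }A^*\in\mathcal A,
\end{equation}
under every noise distribution obeying Condition~\ref{cond:noise}. There are weights, taking at most $2+\log_b(nq)$ values, and a convex penalty such that, for every $\tau\in[4\sigma nq/\beta,\infty]$ and in each of these models, a solution $\hat A$ of~\eqref{eq:huber} satisfies
\[
\|X(\hat A-A^*)\|_\F^2\le C\sigma^2\{bd_0+\log(1/\beta)\}\log(2nq)
\]
with probability at least $1-C(nq)^2\beta$. If $\tilde A$ runs in polynomial time, the program is tractable.
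\end{theorem}

The running time is polynomial in $\log(1/\beta)$, so exponential confidence is retained. Since $\tau=\infty$ is allowed, robustness here is supplied entirely by the penalty. Under Gaussian noise we can remove the restriction on the design, and the size of the signal enters only logarithmically.

\begin{theorem}\label{thm:gauss}
Let $X$ be arbitrary, let $E$ have independent $N(0,\sigma^2)$ entries, and let $\mathcal A$ be star-shaped with $\|XA\|_\F\le B$ on $\mathcal A$. Suppose that $\tilde A$ satisfies~\eqref{eq:box} with $d_0\ge1$ and $\beta=1/10$. There is a program~\eqref{eq:gls}, with $K\le2+\log_b(pq)$, such that for every $A^*\in\mathcal A$,
\[
\|X(\hat A-A^*)\|_\F^2\le C\sigma^2d_0\,L\,\{bL+\log(2+B/\sigma)\}
\]
with probability at least $1-(pq)^{-1}$. If $\tilde A$ runs in polynomial time, the program is tractable.
\end{theorem}

Take $b=2$ and $B/\sigma$ polynomial in $pq$. Then the best worst-case prediction rate of tractable convex programs equals that of all polynomial-time estimators, up to logarithms, in every such model. Taking $b=\lceil(pq)^\eta\rceil$ for a fixed $\eta>0$ gives polynomial weights, at the cost of a further factor $(pq)^\eta$.

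\subsection{Sparse Reduced Rank Regression}\label{sec:srrr}

A class of strong signals is not star-shaped, so it requires a separate argument. From now on, $s_u$ and $s_v$ bound the numbers of nonzero rows and columns of $A^*$. These agree with the sparsity levels of \citet{tan} when $r=1$ or when the singular vectors share their supports. In general they are larger by at most a factor $r$.

\begin{condition}[\sf Restricted Eigenvalues]\label{cond:design}
We have $\|X\|_\infty\le1$. There are constants $0<\kappa_-\le\kappa_+$ such that $\kappa_-\|H\|_\F^2\le\|XH\|_\F^2/n\le\kappa_+\|H\|_\F^2$ for all $H\in\RR^{p\times r}$ with $\|H\|_{2,1}\le6\sqrt{s_u}\|H\|_\F$.
\end{condition}

\begin{condition}[\sf Incoherence]\label{cond:signal}
The matrix $A^*$ has rank $r$, at most $s_u$ nonzero rows, at most $s_v$ nonzero columns, and $\|A^*\|_\F\le B$. Its singular value decomposition $U^*\Lambda^*V^{*\T}$ satisfies $\max_i\|X_{i\cdot}U^*\|^2\le\mu r$ and $\max_j\|V^*_{j\cdot}\|^2\le\mu r/s_v$.
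\end{condition}

\begin{theorem}\label{thm:srrr}
Suppose that Conditions~\ref{cond:noise}--\ref{cond:signal} hold and that the entries of $E$ are independent. Let
\[
\tau=\sigma(n/L)^{1/(1+\delta)},\qquad\lambda=C_0\sigma(L/n)^{\delta/(1+\delta)},\qquad\deff=\mu r(bLs_u+s_v).
\]
Assume that $n\ge C_1Ls_u\sqrt{\deff}$, and that the $r$th singular value of $A^*$ is at least $C_1\lambda\sqrt{s_us_v}$, where $C_1=C_1(\kappa_-,\kappa_+)$ is sufficiently large. The program~\eqref{eq:huber} built from Algorithm~\ref{alg} is tractable, and with probability at least $1-(pq)^{-1}$ its unique solution satisfies
\[
\|\hat A-A^*\|_\F\le C\sigma\sqrt{\deff}\,\Big\{\frac{\log(pq)}n\Big\}^{\delta/(1+\delta)}.
\]
\end{theorem}

With $b=2$, this is the rate suggested by \citet{tan}, apart from $\mu$ and one logarithm multiplying $s_u$. When $s_u=s_v\ll\sqrt p=\sqrt q$, the signal condition is essentially the level below which efficient detection is believed to be impossible \citep{mawu,brennan}. Some restriction on dependence within rows is also needed. If all active responses were copies of one another, we would observe a single sparse regression and incur its squared error $s_v$ times.

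\subsection{Necessity of Unequal Weights}

\begin{condition}[\sf Planted Clique Hypothesis]\label{cond:pc}
Let $c>0$ and $k_N\le N^{1/2-c}$. For every randomized polynomial-time test between the random graph $G(N,1/2)$ and the same graph with a clique planted on $k_N$ random vertices, the sum of the two error probabilities has limit inferior at least $1/2$.
\end{condition}

Let $n=p=q$ be a power of two, let $X$ be the Sylvester--Hadamard matrix, and let $E$ have independent $N(0,1)$ entries. Fix $a\in(0,1/2)$ and put $s=\lfloor n^a\rfloor$. For $\alpha\in\{0,1\}$, let $\mathcal X_\alpha$ consist of the matrices $uv^\T$ with
\[
u=\alpha e_1+s^{-1/2}\sum_{i\in I}\pm e_i,\qquad v=\alpha e_1+s^{-1/2}\sum_{j\in J}e_j,\qquad\|Xu\|_\infty\le3\sqrt{\log n},
\]
where $I,J\subseteq\{2,\dots,n\}$ have size $s$.

\begin{theorem}\label{thm:lower}
Assume Condition~\ref{cond:pc}. Let $\hat A$ solve~\eqref{eq:huber} with $\tau\in[3\sqrt{\log n},\infty]$, response weights in $[1,\bar w]$ for a known $\bar w\le n$, and any convex penalty. Suppose that $\hat A$ can be computed to inverse-polynomial accuracy in polynomial time. Then, for each $\alpha$ and all large $n$, some $A^*\in\mathcal X_\alpha\cup50\bar w\mathcal X_\alpha$ has
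\[
\PP\Big\{\|\hat A-A^*\|_\F>\frac{s}{12\bar w\sqrt n}\Big\}>\frac1{10}.
\]
\end{theorem}

For $\alpha=0$, these signals satisfy the assumptions of Theorem~\ref{thm:srrr} with $\delta=1$ and $\mu=9\log n$. Weighting therefore reduces the squared error from order $s^2/n$ to order $s\log^3(n)/n$.

For $\alpha=1$, consider the star-shaped set $\{tx:x\in\mathcal X_1,\ 0\le t\le50\}$. Read $I$, $J$ and the signs from the $s$ largest off-diagonal entries, in absolute value, of the first column and first row of $X^\T Y/n$, and estimate $t$ by the corner entry. With high probability this recovers $x$ if $t\ge C\sqrt{s\log(n)/n}$, and has error $O\{\sqrt{s\log(n)/n}\}$ in any case. Hence $d_0=O(s\log n)$, and Theorem~\ref{thm:gauss} would also fail with equal weights.

\section{Discussion}

The factor lost by a convex relaxation need not be a cost of convexity. It can instead result from giving all residuals the same weight. Conversely, in the settings of Theorems~\ref{thm:heavy} and~\ref{thm:gauss}, a lower bound for all tractable weighted convex programs is a lower bound for all polynomial-time estimators, up to logarithms.

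These results describe what convex programs can achieve, and we make no claim about numerical performance. Our penalties are assembled from an algorithm and use the model parameters. With $b=2$, the ratio of the weights is typically quasi-polynomial, whereas Theorem~\ref{thm:lower} only shows that a polynomial ratio is necessary. We do not know whether polynomial weights are compatible with a logarithmic loss, or whether an explicit combination of norms attains the rate in Theorem~\ref{thm:srrr}.

\appendix

\section{Proof of Lemma~\ref{lem:convex}}

By rescaling, take $B=1$. Put
\[
\varphi_k(u\mid h)=\max_a\{\langle u,a\rangle-\tfrac12\|a\|^2-\rho_k(a\mid h)\},
\]
and add a constant to $\rho_k(\cdot\mid h)$ so that $\varphi_k(0\mid h)=0$. As a function of $u$, $\varphi_k$ is convex and $1$-Lipschitz. Its gradient is $T_k$, which is also $1$-Lipschitz.

\textbf{Smoothing in the history.} Fix a piecewise polynomial $C^2$ function $\chi:\RR\to[0,1]$ that vanishes on $(-\infty,1/2]$ and equals one on $[1,\infty)$. Let $\mathrm{dist}_l(h_i)$ be the distance from $h_i$ to the nearest cut of grid $l$, divided by the mesh $\epsilon d^{-1/2}$. Define
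\[
\chi_l(h)=\prod_i\chi\{2(d+1)\,\mathrm{dist}_l(h_i)\},\qquad\pi_l=\chi_l\prod_{l'<l}(1-\chi_{l'}).
\]
Each coordinate has $\mathrm{dist}_l(h_i)<1/\{2(d+1)\}$ for at most one of the $d+1$ grids. Hence some $\chi_l(h)$ equals one, and $\sum_l\pi_l=1$. Each $\pi_l$ is nonnegative and $C^2$, and vanishes near the discontinuities of $[h]_l$. For $D=C/\epsilon$, set
\[
F_k(h,u)=\chi(2-\|u\|^2/D^2)\sum_l\pi_l(h)\,\varphi_k(u\mid[h]_l).
\]
This function has a Lipschitz gradient. By the product rule, its gradient and its almost everywhere defined Hessian have norm at most $\Lambda=(d/\epsilon)^C$. The cutoff in $u$ has first and second derivatives of order $1/D$ and $1/D^2$, and $|\varphi_k|\le2D$ on its support. Therefore $-(\epsilon/2)I\preceq\nabla_u^2F_k\preceq(1+\epsilon/2)I$.

\textbf{Convexity.} Let $W$ be the diagonal matrix of weights, and define
\[
\Phi(z)=\sum_kw_k\big\{(1-4\epsilon)F_k(z_{<k},z_k)+\epsilon\|z_k\|^2\big\}.
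\]
Consider the second derivative of the $k$th brace in a direction $v$. The part involving only $v_k$ lies between $1.5\epsilon\|v_k\|^2$ and $(1-1.5\epsilon)\|v_k\|^2$. The rest is bounded in absolute value by
\[
\Lambda\big(2\|v_k\|\|v_{<k}\|+\|v_{<k}\|^2\big)\le\frac\epsilon4\|v_k\|^2+\frac{5\Lambda^2}\epsilon\|v_{<k}\|^2.
\]
Moreover, $\sum_kw_k\|v_{<k}\|^2\le2\omega\|v\|_w^2$. Choose the exponent in $\omega$ so that $\omega\le\epsilon^2/(40\Lambda^2)$. Then $\epsilon W\preceq\nabla^2\Phi\preceq(1-\epsilon)W$ almost everywhere, so $\Phi$ is $\epsilon$-strongly convex and $(1-\epsilon)$-smooth in $\|\cdot\|_w$. Put
\begin{equation}\label{eq:R}
R(a)=\max_z\{a^\T Wz-\Phi(z)\}-\tfrac12\|a\|_w^2.
\end{equation}
By conjugate duality, the first term is $(1-\epsilon)^{-1}$-strongly convex and $\epsilon^{-1}$-smooth. This proves (i).

\textbf{The minimizer.} Conjugate duality also gives $P(z)=W^{-1}\nabla\Phi(z)$. For $\|z\|\le1$, its $k$th block is
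\[
(1-4\epsilon)\sum_l\pi_l(z_{<k})\,T_k(z_k\mid[z_{<k}]_l)+2\epsilon z_k+(1-4\epsilon)\sum_{k'>k}\frac{w_{k'}}{w_k}\nabla_{z_k}F_{k'}.
\]
This is within $4\epsilon+2\epsilon+2\omega\Lambda\le7\epsilon$ of $\sum_l\pi_lT_k$, which proves (ii).

\textbf{Computation.} Evaluating $\Phi$ and $\nabla\Phi$ takes $O(Kd)$ calls. The maximization in~\eqref{eq:R} is strongly concave, and the logarithm of its condition number is $O\{K\log(d/\epsilon)\}$. The ellipsoid method therefore finds its maximizer $z(a)$ in polynomial time. Finally, $\nabla R(a)=W\{z(a)-a\}$.\qed

\section{Proof of Theorem~\ref{thm:heavy}}

Let $d=nq$ and $\theta=XA^*$. Since $X$ has rank $n$, the fitted values $XA$ range over all of $\RR^d$. Put $K=1+\lceil\log_bd\rceil$, $f_0=0$, and $f_k=b^{k-K}$ for $1\le k\le K$. Draw independent uniform $\zeta_{ij}\in(0,1)$, and place entry $(i,j)$ in block $k$ if $f_{k-1}<\zeta_{ij}\le f_k$.

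Take $\epsilon=\sigma/8$, and draw the coordinates of the offset $o$ independently and uniformly over one mesh. For each fixed $l$, the entries of $[Y]_l-Y$ are then independent, centered, bounded by $\sigma$, and independent of $(Y,\zeta)$.

From the first $k$ blocks of $[Y]_l$, form the matrix $Y^{(k)}$ with entries $f_k^{-1}1(\zeta_{ij}\le f_k)([Y]_l)_{ij}$. The matrix $Y^{(k)}-\theta$ has independent centered rows. Its entries have $L^{1+\delta}$ norm at most
\[
3\sigma f_k^{-\delta/(1+\delta)}+\sigma\le c_k\sigma,\qquad c_k=4f_k^{-1/2}.
\]
Thus $Y^{(k)}/c_k$ follows the model with coefficient $A^*/c_k\in\mathcal A$ and noise obeying Condition~\ref{cond:noise}. Let $\theta^{(k)}$ be $c_kX\tilde A(Y^{(k)}/c_k)$ with its entries clipped to $[-\sigma,\sigma]$. By~\eqref{eq:box}, $\|\theta^{(k)}-\theta\|_\F^2\le16\sigma^2d_0/f_k$ with probability at least $1-\beta$. The rule outputs zero on block $1$, and the entries of $\theta^{(k)}$ on block $k+1$.

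Condition on $[Y]_l$, on the positions of the first $k$ blocks, and on $\theta^{(k)}$. The remaining entries fall in block $k+1$ independently, each with probability at most $bf_k$. Each squared error is at most $4\sigma^2$. By Bernstein's inequality, the squared error on block $k+1$ is at most $C\sigma^2\{bd_0+\log(1/\beta)\}$, except with further probability $\beta$. The same holds for block $1$, since $f_1\le1/d$.

By Markov's inequality, $\|Y\|_\F\le B:=2\sigma d/\beta$ with probability at least $1-\beta$. Apply Lemma~\ref{lem:convex} with this radius. A union bound over $k$ and $l$, together with part (ii), shows that $P(Y)$ has the asserted error. The entries of $Y-P(Y)$ are at most $2B\le\tau$ in absolute value. Hence $P(Y)$ also satisfies the first order condition of~\eqref{eq:huber} with penalty $R(XA)/n$. That objective is strictly convex in $XA$, so $X\hat A=P(Y)$.\qed

\section{Proof of Theorem~\ref{thm:gauss}}

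Identify $\{XA\}$ with $\RR^d$, where $d\le pq$. The projection of $Y$ onto this space is $y=\theta+\xi$, with $\theta=XA^*$ and $\xi\sim N(0,\sigma^2I)$. We may regard $X\tilde A$ as a randomized function $\mathcal D(y)$, because the orthogonal part of $Y$ can be simulated. Let $\bar L=C_0L$.

\begin{lemma}[\sf A Stable Denoiser]\label{lem:stable}
For each $s\ge\sigma$, there is a randomized map $\mathcal D_s$ that calls $\mathcal D$ $O(\bar L)$ times and has the following property. For each $\theta\in X\mathcal A$, there is a set $\mathcal G$ of standard Gaussian measure at least $1-e^{-\bar L}$ such that, for every $g\in\mathcal G$ and $\|e\|\le s\bar L^{1/2}$,
\[
\PP\big\{\|\mathcal D_s(\theta+sg+e)-\theta\|^2>C\bar Ls^2d_0\big\}\le e^{-\bar L}.
\]
\end{lemma}

\begin{proof}
Put $s'=50s\bar L^{1/2}$ and $c=(s^2+s'^2)^{1/2}/\sigma$. Let $Q(u)$ be the probability that $c\mathcal D\{(u+s'g')/c\}$ is farther than $c\sigma\sqrt{d_0}$ from $\theta$, where $g'$ is standard Gaussian. Since $\mathcal A$ is star-shaped, $\EE Q(\theta+sg)\le1/10$, so the median of $Q(\theta+sg)$ is at most $1/5$. The total variation bound for shifted Gaussians shows that $Q$ is $(1/s')$-Lipschitz. By Gaussian concentration, outside a set of $g$ of measure $e^{-\bar L}$,
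\[
Q(\theta+sg+e)\le\frac15+\frac{\sqrt2+1}{50}<\frac14\qquad\text{whenever }\|e\|\le s\bar L^{1/2}.
\]
Make $\lceil8\bar L\rceil$ independent calls. By Hoeffding's inequality, more than half succeed with probability at least $1-e^{-\bar L}$. As in \citet{hsu}, return the output that is the center of the smallest ball containing more than half of the outputs. It lies within $3c\sigma\sqrt{d_0}$ of $\theta$.
\end{proof}

\textbf{One round.} Given an estimate $\theta'$, a deterministic $\nu\ge\sigma\sqrt d$, and a fresh $m\times d$ standard Gaussian matrix $\Gamma$ with $C\bar L\le m\le d$, put
\[
v=y-\theta',\qquad s_1=\frac{C_3\nu}{\sqrt m},\qquad u=\theta'+\frac{\Gamma^\T\Gamma v}m+\Big(s_1^2-\frac{\|\Gamma v\|^2}{m^2}\Big)_+^{1/2}g'.
\]
Here $g'$ is a fresh standard Gaussian vector and $C_3$ is large. The new estimate $\theta''$ is $\mathcal D_s(u)$, with $s^2=\sigma^2+s_1^2$, projected onto the ball of radius $B$. The round reads $y$ only through $\Gamma y$. We claim that, outside an event of probability $Ce^{-\bar L}$,
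\begin{equation}\label{eq:round}
\|y-\theta'\|\le\nu\quad\Longrightarrow\quad\|\theta''-\theta\|\le\frac\nu4\sqrt{\frac{m_*}m},\qquad m_*=\lceil C\bar Ld_0\rceil.
\end{equation}

Let $\hat v=v/\|v\|$. The matrix $\Gamma(I-\hat v\hat v^\T)$ is conditionally independent of $\Gamma v$. We may therefore write
\[
\Gamma^\T\Gamma v=\|\Gamma\hat v\|^2v+\|\Gamma v\|(I-\hat v\hat v^\T)g'',
\]
where $g''$ is standard Gaussian and independent of $(y,\theta',\Gamma v)$. When $\|\Gamma v\|\le ms_1$, it follows that
\[
u=y+s_1g+e,\qquad e=\Big(\frac{\|\Gamma\hat v\|^2}m-1\Big)v-\frac{\|\Gamma v\|}m\langle g'',\hat v\rangle\hat v,
\]
where $g$ is the normalized combination of $g'$ and $g''$. Set $g=g'$ otherwise. Then $g$ is standard Gaussian and independent of $y$, so $\xi+s_1g\sim N(0,s^2I)$.

If $\|v\|\le\nu$, Gaussian and chi-squared tail bounds give $\|\Gamma v\|\le ms_1/4$ and $\|e\|\le s_1\bar L^{1/2}/2$, except with probability $Ce^{-\bar L}$. With the same exception, $\|\Gamma\|_\op$ and $\|g'\|$ are at most $C\sqrt d$. Perturbing $y$ by at most $\epsilon=\sigma/(Cd)$ then changes $u$ by at most $\sigma/2$. The randomness inside $\mathcal D_s$ is independent of its input, and $s^2\le C\nu^2/m$. Lemma~\ref{lem:stable} now gives~\eqref{eq:round}, also when the round uses rounded data.

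\textbf{The rule.} Let $\nu_*=4\sigma\sqrt d$, $\nu_1=\max(2B,\nu_*)$, $\nu_{t+1}=\max(\nu_t/2,\nu_*)$ and $T=1+\lceil\log_2(\nu_1/\nu_*)\rceil$. If $m_*T>d/4$, ordinary least squares already satisfies the theorem. Otherwise, $\|\xi\|\le\nu_*/2$ with probability at least $1-e^{-\bar L}$.

Starting at zero, run $T$ rounds with $m=m_*$ and $\nu=\nu_t$. By~\eqref{eq:round} and induction, the result $\theta^{(1)}$ has error at most $\nu_*/4$. Block $1$ is the span of the rows of these $T$ matrices.

For $k=2,3,\dots$, run one round with $m=m_*b^{k-1}$ and $\nu=\nu_*$ to obtain $\theta^{(k)}$, as long as the total number of rows stays at most $d/2$. Block $k$ is the span of the new rows after orthogonalization against the earlier ones. The last block, numbered $K$, is the remaining orthogonal complement. Then $d\le8m_*b^{K-1}$, and by~\eqref{eq:round},
\[
\|\theta^{(k)}-\theta\|^2\le\sigma^2d\,b^{1-k},\qquad k<K.
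\]
Use the coordinates obtained by applying Gram--Schmidt to the rows in order. Each round then depends on no later matrix, even after rounding, and $\theta^{(k)}$ is a function of the first $k$ blocks of $y$. The rule has radius $B+\nu_*$. It outputs $\Pi_1y$, projected onto the ball of that radius, on block $1$, and $\Pi_{k+1}\theta^{(k)}$ on block $k+1$.

\textbf{The error.} Each of the following bounds fails with probability at most $Ce^{-\bar L}$. On block $1$, the squared error is $\|\Pi_1\xi\|^2\le C\sigma^2m_*T$. For $k+1<K$, block $k+1$ is, given the past, a uniformly random subspace of dimension $m_*b^k$ in a space of dimension at least $d/2$. Its squared error is therefore at most
\[
C\,\frac{m_*b^k}d\,\|\theta^{(k)}-\theta\|^2\le C\sigma^2m_*b.
\]
On the last block it is at most $\sigma^2db^{2-K}\le8\sigma^2m_*b$.

There are at most $d$ rounds and $d+1$ grids. A union bound and Lemma~\ref{lem:convex} give $\|P(y)-\theta\|^2\le C\sigma^2m_*(T+Kb)$ with probability at least $1-(pq)^{-1}$. The vector $P(y)$ is the fitted value of~\eqref{eq:gls} with penalty $R(XA)$.\qed

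\section{Proof of Theorem~\ref{thm:srrr}}

Call a column \emph{active} if $A^*_j\ne0$. Let $J_k$ be the union of the first $k$ blocks, and let $V_k$ be an orthonormal basis of the row space of $A^*_{J_k}$. Put $\Xi^0=X^\T\psi(E)/n$ and $\bar\Xi=\EE\Xi^0$. Note that $\mu\ge1$. We use two lemmas, which are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:event}
We have $|\EE\psi(E_{ij})|\le\lambda$. With probability at least $1-(pq)^{-1}$, the following hold for all $j$ and $k$.
\begin{enumerate}
\item[(i)] The set $J_k$ has at most $2m_k$ active columns, and
$\frac{m_k}{2s_v}I\preceq\sum_{j\in J_k}V_{j\cdot}^{*\T}V^*_{j\cdot}\preceq\frac{2m_k}{s_v}I$.
\item[(ii)] At most $CL$ entries of $E_j$ exceed $\tau/2$ in absolute value.
\item[(iii)] Both $\|\Xi^0\|_\infty$ and $\|\Xi^0-\bar\Xi\|_\infty$ are at most $\lambda/2$. The vector $U^{*\T}\Xi^0_j$ and all rows of $(\Xi^0-\bar\Xi)_{J_k}V_k$ have norm at most $\lambda\sqrt{\mu r}/2$.
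\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:rule}
On the event of Lemma~\ref{lem:event}, let $Z$ be any matrix with
\begin{equation}\label{eq:close}
\|Z-MA^*-\Xi^0\|_\infty\le\lambda/(4\sqrt{s_u}).
\end{equation}
Then Algorithm~\ref{alg} has squared Frobenius error at most $C\lambda^2s_um_1$ on block $1$, and at most $C\lambda^2\mu r(bs_u+m_k)$ on block $k\ge2$. Every column has $\ell_1$ error at most $C\lambda\sqrt{s_u\deff}$.
\end{lemma}

Since $\sum_km_k\le3s_v$, the block bounds add up to at most $C\lambda^2\deff$.

\begin{proof}[Proof of Theorem~\ref{thm:srrr}]
Apply Lemma~\ref{lem:convex} in the coordinates $M^{1/2}A$, with radius $B'=Cnpq(B+\lambda)$ and $\epsilon=\lambda/(Cnp)$. Write $R$ for the resulting penalty as a function of $A$, and $w_j$ for the weight of the block containing $j$. Define
\begin{align*}
\mathcal P(Z)&=\argmin_A\Big[\sum_jw_j\big\{\tfrac12\|A_j\|_M^2-\langle Z_j,A_j\rangle\big\}+R(A)\Big],\\
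Z(A)&=MA+X^\T\psi(Y-XA)/n.
\end{align*}
Comparing first order conditions shows that $A$ solves~\eqref{eq:huber} if and only if $A=\mathcal P\{Z(A)\}$. We look for a fixed point in
\[
\mathcal B=\{A:\max_j\|A_j-A_j^*\|_1\le\varrho\},\qquad\varrho=C_4\lambda\sqrt{s_u\deff}.
\]
Since $\lambda=C_0\tau L/n$, the condition on $n$ gives $\varrho\le\tau/2$. For $A=A^*+\Delta\in\mathcal B$,
\[
Z(A)-MA^*-\Xi^0=(X^\T D+\Delta)/n,\qquad D=X\Delta+\psi(E-X\Delta)-\psi(E).
\]
We have $\|X\Delta\|_\infty\le\varrho$, and hence $|D_{ij}|\le\varrho\,1(|E_{ij}|>\tau/2)$. By Lemma~\ref{lem:event}(ii) and the condition on $n$,
\[
\|Z(A)-MA^*-\Xi^0\|_\infty\le C\varrho L/n\le\lambda/(8\sqrt{s_u}).
\]

The eigenvalues of $M$ lie in $[1/n,p+1]$. Rounding therefore changes $Z(A)$ by at most $\sqrt{p+1}\,\epsilon\le\lambda/(8\sqrt{s_u})$, so~\eqref{eq:close} holds for every rounded history. The input and the outputs in Lemma~\ref{lem:rule} lie inside the ball of radius $B'$, so the ball constraint is inactive. The error $7\epsilon$ in Lemma~\ref{lem:convex}(ii) contributes at most $\lambda$ to the Frobenius error of a block and to the $\ell_1$ error of a column.

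By convexity of norms, $\mathcal P\{Z(A)\}$ thus has Frobenius error at most $C\lambda\sqrt{\deff}$, and columnwise $\ell_1$ error at most $C\lambda\sqrt{s_u\deff}$. Here $C$ depends on neither $C_4$ nor $C_1$. Choose $C_4\ge C$, and then $C_1$ large. The continuous map $A\mapsto\mathcal P\{Z(A)\}$ sends $\mathcal B$ into itself, and has a fixed point there by Brouwer's theorem. This point has the asserted error. It is the only solution of~\eqref{eq:huber}, because $R$ is strongly convex.
\end{proof}

\section{Proof of Lemmas~\ref{lem:event} and~\ref{lem:rule}}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:event}}

Part (i) is trivial if $m_k=s_v$. Otherwise $m_k\ge C_0\mu rL$, and it follows from Lemma~\ref{lem:conc}(ii) and the scalar Chernoff bound. For (ii), Markov's inequality bounds the expected count by $n(2\sigma/\tau)^{1+\delta}\le4L$, and the Chernoff bound applies again.

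For (iii), condition on the blocks and put $\lambda_0=\tau L/n=\lambda/C_0$. Condition~\ref{cond:noise} gives
\[
|\EE\psi(E_{ij})|\le\sigma^{1+\delta}\tau^{-\delta}=\lambda_0,\qquad\EE\psi(E_{ij})^2\le\sigma^{1+\delta}\tau^{1-\delta}=\tau^2L/n.
\]
Let $c_{ij}$ be fixed vectors with $\sum\|c_{ij}\|^2\le a^2/n$ and $\max\|c_{ij}\|\le a/n$. By Lemma~\ref{lem:conc}(i),
\[
\Big\|\sum c_{ij}\{\psi(E_{ij})-\EE\psi(E_{ij})\}\Big\|\le Ca\lambda_0
\]
with probability at least $1-(pq)^{-6}$. Apply this within a single column to $X_{ih}/n$, with $a=1$, and to $X_{i\cdot}U^*/n$, with $a=\sqrt{\mu r}$. In these two cases the mean is also at most $a\lambda_0$ in norm. Apply it across $J_k$ to $X_{ih}(V_k)_{j\cdot}/n$, with $a=\sqrt r$. A union bound finishes the proof for large $C_0$.\qed

\subsection{Proof of Lemma~\ref{lem:rule}}

Put $\Xi=Z-MA^*$ and $\Xi'=\Xi-\bar\Xi$. By~\eqref{eq:close} and Lemma~\ref{lem:event},
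\begin{equation}\label{eq:noise}
\|\Xi\|_\infty,\|\Xi'\|_\infty\le\lambda,\qquad\|U^{*\T}\Xi_j\|\le\lambda\sqrt{\mu r},\qquad\|(\Xi'_{J_k}V_k)_{h\cdot}\|\le\lambda\sqrt{\mu r+m_k/s_u}.
\end{equation}
The lasso estimate therefore vanishes on inactive columns. By Lemma~\ref{lem:lasso}, it has $\ell_2$ error at most $C\lambda\sqrt{s_u}$ and $\ell_1$ error at most $C\lambda s_u$ on active columns. This settles block $1$.

Fix $k<K$, and write $J=J_k$, $m=m_k$, $A=A^*_J$ and $V=V_k$. Since $K>1$, we have $\mu r\le\min(s_u,m)$, and so $t_*\le t\le6\lambda\sqrt{s_um}$ throughout Step 3. Let $C_2$ be a large constant depending only on $\kappa_\pm$. By Lemma~\ref{lem:event}(i), for large $C_1$ the $r$th singular value $\varsigma$ of $A$ satisfies
\begin{equation}\label{eq:gap}
\varsigma\ge48C_2\lambda\sqrt{s_um}\ge8C_2t.
\end{equation}
We show by induction that, on entering Step 3(b), $\tilde A$ vanishes on inactive columns and $\|\tilde A-A\|_\F\le2C_2t$. This holds initially by the lasso bound.

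\textbf{Step 3(b).} By~\eqref{eq:gap}, $\tilde A$ has rank at least $r$, so $\hat V$ is supported on active columns. Also $\|A(I-\hat V\hat V^\T)\|_\op\le2\|\tilde A-A\|_\op$, whence
\[
\|(I-VV^\T)\hat V\|_\op\le4C_2t/\varsigma\le1/2.
\]
By~\eqref{eq:noise} and~\eqref{eq:gap}, each row of $\Xi'_J\hat V$ has norm at most
\[
\frac t{4\sqrt{s_u}}+\lambda\sqrt{2m}\,\frac{4C_2t}\varsigma\le\frac t{2\sqrt{s_u}}.
\]
For the bias term and any $\Delta$,
\[
\langle\bar\Xi_J\hat V,\Delta\rangle=n^{-1}\langle\EE\psi(E_J)\,\hat V,X\Delta\rangle\le\lambda\sqrt{2m}\,\|\Delta\|_M\le t\|\Delta\|_M.
\]
Lemma~\ref{lem:lasso} shows that $\mathrm{Rows}(Z_J\hat V,t)$ is within $Ct$ of $A\hat V$ in Frobenius norm. Keeping the $s_u$ longest rows at most doubles this error. Let $Q$ be the orthogonal projection onto $\mathcal U$. The singular values of $V^\T\hat V$ are at least $1/2$, so
\begin{equation}\label{eq:sub}
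\|(I-Q)A\|_\F\le2\|(I-Q)A\hat V\|_\F\le Ct\le C_2t.
\end{equation}

\textbf{Steps 3(c) and 3(d).} By~\eqref{eq:gap} and~\eqref{eq:sub}, $\mathcal U$ has dimension $r$. Each of its unit vectors differs from its projection onto the span of $U^*$ by a $2s_u$-sparse vector of norm at most $C_2t/\varsigma$. Hence, for every $1\le j\le q$,
\[
\|Q\Xi_j\|\le\lambda\sqrt{\mu r}+\lambda\sqrt{2s_u}\,C_2t/\varsigma\le\gamma:=t/\sqrt m.
\]
It follows that $\hat a=\mathrm{Col}(Z_j,\mathcal U,\gamma)$ vanishes for inactive $j$. For active $j$, put $\Delta=\hat a-QA_j^*$. The optimality condition gives
\[
\|\Delta\|_M^2\le\|\Delta\|_M\|(I-Q)A_j^*\|_M+2\gamma\|\Delta\|.
\]
All these vectors are $2s_u$-sparse, so Condition~\ref{cond:design} yields
\begin{equation}\label{eq:col}
\|\hat a-A_j^*\|\le C\{\gamma+\|(I-Q)A_j^*\|\}.
\end{equation}
Summing squares over the active columns of $J$, the new $\tilde A$ has error at most $Ct$. This constant does not depend on $C_2$, so we may take $C_2\ge C$. The next value of $t$ is at least $t/2$, which completes the induction.

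At termination, $t=t_*$. By Lemma~\ref{lem:event}(i),
\[
\|(I-Q)A^*_{J_{k+1}}\|_\F^2\le4(m_{k+1}/m)\|(I-Q)A\|_\F^2.
\]
Together with~\eqref{eq:sub} and~\eqref{eq:col}, this bounds the squared error on block $k+1$ by
\[
C(m_{k+1}/m)\,t_*^2\le C\lambda^2\mu r(bs_u+m_{k+1}).
\]
The $\ell_1$ bound follows because each column error is $2s_u$-sparse.\qed

\section{Proof of Theorem~\ref{thm:lower}}

Put $\varrho=s/(12\bar w\sqrt n)$. Suppose that, for infinitely many $n$, the error is at most $\varrho$ with probability at least $9/10$ at all the stated signals. We construct a test for a clique of size $3s$ in a graph on $2n$ vertices.

Let $H$ be the $\pm1$ adjacency matrix between the two halves of the vertex set. Draw independent signs $\varepsilon_i$ and standard Gaussians $g_{ij}$, and put
\[
G_{ij}=\varepsilon_iH_{ij}|g_{ij}|,\qquad E'=XG/\sqrt n.
\]
Choose any $A_0\in\mathcal X_\alpha$; random signs produce one with high probability. Compute the estimate $\hat A_0$ from $XA_0+E'$ to accuracy $\varrho/4$. Declare a clique if the computed distance to $A_0$ exceeds $3\varrho/2$. Without a clique, $E'$ is standard Gaussian, so the test errs with probability at most $1/10+o(1)$.

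Suppose now that a clique is present. Define $G^0$ and $E=XG^0/\sqrt n$ in the same way from the graph before planting. Then $E$ is standard Gaussian, and independent of the clique and of $\varepsilon$. With probability $1-o(1)$, all of the following hold.
\begin{itemize}
\item The clique avoids the first vertex of each half and contains sets $I$ and $J$ of size $s$ in the two halves. With the signs $\varepsilon_i$, these define a matrix $x\in\mathcal X_\alpha$.
\item We have $\|E\|_\infty,\|E'\|_\infty\le\tau$, because each entry is marginally $N(0,1)$.
\item With $W=\mathrm{diag}(w_j)$, we have $\|G-G^0\|_\F\le3s$ and $\langle(G-G^0)W,x\rangle\ge3s/4$. Indeed, on the clique the variables $\varepsilon_i(G-G^0)_{ij}$ are independent and nonnegative, with mean $\sqrt{2/\pi}>3/4$ and second moment $2$. They vanish elsewhere.
\end{itemize}

For the analysis only, let $\hat A_1$ be the estimate from $XA_1+E$, where $A_1=50\bar wx$, with the same weights and penalty. With probability at least $9/10$, $\|\hat A_1-A_1\|_\F\le\varrho$. Suppose that all these events hold and that the test misses the clique, so that $\|\hat A_0-A_0\|_\F\le2\varrho$. By optimality,
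\[
N_0=X^\T\psi\{E'-X(\hat A_0-A_0)\}W/n,\qquad N_1=X^\T\psi\{E-X(\hat A_1-A_1)\}W/n
\]
are subgradients of $R$ at $\hat A_0$ and $\hat A_1$. Since $\psi$ is $1$-Lipschitz and fixes $E$ and $E'$,
\[
\|N_0-N_1-(G-G^0)W/\sqrt n\|_\F\le3\bar w\varrho=s/(4\sqrt n).
\]
As $\|x\|_\F\le2$, we obtain $\langle N_0-N_1,x\rangle\ge s/(4\sqrt n)$ and $\|N_0-N_1\|_\F\le4\bar ws/\sqrt n$. Moreover, $\|\hat A_1-\hat A_0-50\bar wx\|_\F\le2+3\varrho\le3$. Therefore
\[
\langle N_0-N_1,\hat A_1-\hat A_0\rangle\ge(12.5-12)\,\bar ws/\sqrt n>0.
\]
This contradicts the monotonicity of the subdifferential of $R$. The two error probabilities thus sum to at most $1/5+o(1)$, contrary to Condition~\ref{cond:pc}.\qed

\section{Technical Lemmas}

\begin{lemma}[\sf Concentration]\label{lem:conc}\leavevmode
\begin{enumerate}
\item[(i)] \citep{pinelis} If $\xi_i$ are independent centered random vectors with $\|\xi_i\|\le a$ and $\sum_i\EE\|\xi_i\|^2\le v$, then $\PP(\|\sum_i\xi_i\|\ge t)\le2\exp\{-t^2/(2v+2at/3)\}$.
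\item[(ii)] \citep{tropp} If $Q_i$ are independent positive semidefinite $r\times r$ matrices with $\|Q_i\|_\op\le a$ and $\sum_i\EE Q_i=mI$, then $mI/2\preceq\sum_iQ_i\preceq2mI$ with probability at least $1-2re^{-m/(8a)}$.
\end{enumerate}
\end{lemma}

\begin{lemma}[\sf Group Lasso]\label{lem:lasso}
Assume Condition~\ref{cond:design}. Let $G=MH+\Xi'+\Xi''$, where $H$ has at most $r$ columns and at most $s_u$ nonzero rows. Suppose that the rows of $\Xi'$ have norm at most $t/(2\sqrt{s_u})$, and that $\langle\Xi'',\Delta\rangle\le t\|\Delta\|_M$ for all $\Delta$. Then $\Delta=\mathrm{Rows}(G,t)-H$ satisfies $\|\Delta\|_\F\le Ct$ and $\|\Delta\|_{2,1}\le Ct\sqrt{s_u}$.
\end{lemma}

\begin{proof}
We have $\|H\|_{2,1}-\|H+\Delta\|_{2,1}\le2\sqrt{s_u}\|\Delta\|_\F-\|\Delta\|_{2,1}$. Combining this with the optimality condition and $t\|\Delta\|_M\le(t^2+\|\Delta\|_M^2)/2$ gives
\[
\frac12\|\Delta\|_M^2+\frac t{2\sqrt{s_u}}\|\Delta\|_{2,1}\le\frac{t^2}2+2t\|\Delta\|_\F.
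\]
If $\|\Delta\|_{2,1}>6\sqrt{s_u}\|\Delta\|_\F$, then $\|\Delta\|_\F\le t/2$. Otherwise $\|\Delta\|_M^2\ge\kappa_-\|\Delta\|_\F^2$, and so $\|\Delta\|_\F\le Ct$. Substituting this back into the display bounds $\|\Delta\|_{2,1}$.
\end{proof}

\end{document}
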